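# ON THE LEAST DEGREE OF A FIXED PERTURBATION YIELDING A GENERALIZED GRADIENT OF A MARGINAL FUNCTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider the marginal function

$$m(\omega)=\min\{f(\omega,x)\mid g_i(\omega,x)\le 0\ (i\le p),\ \ g_i(\omega,x)=0\ (p<i\le p+q)\}$$

of a program which is convex in $x\in R^s$ and depends on $\omega\in R^r$. Under the usual regularity and boundedness assumptions $m$ is locally Lipschitz. Methods for minimizing it need one element of the Clarke subdifferential $\partial m(\bar\omega)$ [5] at a given point $\bar\omega$. The natural candidate is

$$\nabla_\omega L(\omega,y,x),\qquad L=f+\langle y,g\rangle, \tag{1.1}$$

where $x$ is a solution and $y$ a multiplier.

Dien and Luc [6] proved that (1.1) is a generalized gradient at the "easy" points, where $x$ lies on a smooth selection of solutions. For programs linear in $x$ such points are dense [13]. Elsewhere the formula can fail ([3], Example 2.7; [16], Appendix C). Two remedies are proposed in [6]. One is to pass to the limit along a sequence of easy points, which has to be found for each program. The other uses auxiliary linear programs, and requires local convexity of $m$ and Janin's constant rank condition (**J**).

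In this paper we determine how far the first remedy can be improved. We call a polynomial arc issuing from $\bar\omega$ *universal* for a class of programs if every limit of (1.1) along it belongs to $\partial m(\bar\omega)$, whichever program, solutions and multipliers are taken. The points of the arc need not be easy. For $r\ge2$, and for regular programs with bounded feasible sets and data of class $C^{1,1}$, we obtain the following exact values.

| Class of programs | Least degree of a universal arc |
|---|---|
| linear in $x$, satisfying (**J**) | $2r-1$ |
| linear in $x$ | $2^r-1$ |
| convex in $x$ | no universal arc exists |

The main result is the second line. The bound is attained by $(t^2,t^3)$, $(t^4,t^6,t^7)$, $(t^8,t^{12},t^{14},t^{15})$, and so on. Along these arcs a generalized gradient can also be read from the values of $m$ alone. For any arc of smaller degree we construct a program with affine data for which every choice of basic solutions gives a wrong limit. We also construct two programs with the same values along the arc and disjoint subdifferentials. These lower bounds concern an arc fixed in advance, not methods which adapt to the program.

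Perturbation along a monomial arc is a classical device: see Charnes [4], Edelsbrunner and Mücke [7] and, for generalized gradients of piecewise linear functions, Griewank [9]. There the purpose is to leave the degenerate set, so the arc depends on the degree of the equations of that set. For $r\ge2$ no polynomial arc can do this for all linear programs. Nesterov [14] obtains generalized gradients from $r$ successive limits, and Khan and Yuan [11] from four directional derivatives when $r=2$. The closest recent result known to us is that of Bolte, Pauwels and Traoré [3]: for definable data, (1.1) satisfies the chain rule almost everywhere along a curve. This controls the component of (1.1) tangent to the curve, whereas we need all $r$ components.

Two ideas are borrowed from the theory of algebraic branches. The comparison of conjugate points of a branch is used by Pham and Teissier [15] in the study of Lipschitz saturation. The operation $bc/a$ and the associated sets of orders are due to Arf [1] (see also [12]).

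Section 2 fixes the assumptions and settles the convex case. Section 3 treats programs linear in $x$.

## 2. Preliminary Results

We take $\bar\omega=0$. Every program is supposed to satisfy the following two conditions.

(**B**) *For $\omega$ near $0$, the functions $f,g$ have locally Lipschitz first derivatives, $f,g_1,\dots,g_p$ are convex in $x$, the other $g_i$ are affine in $x$, and the feasible sets are nonempty and uniformly bounded.*

(**R**) *The Mangasarian–Fromovitz condition holds at every solution for $\omega=0$.*

When $q=0$, Condition (**R**) follows from Slater's condition. These are the standing assumptions of [6], except that the derivatives are only supposed continuous there. Remark 3.1 explains the change.

Let $S(\omega)$ and $K(\omega)$ be the sets of solutions and of multipliers. For $\omega$ near $0$ they are nonempty and uniformly bounded, their graphs are closed, and $S(\omega)\times K(\omega)$ is the set of saddle points of $L(\omega,\cdot,\cdot)$. By Gauvin and Dubeau [8], $m$ is Lipschitz near $0$ and

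$$\partial m(\omega)\subset D(\omega):=\operatorname{conv}\{\nabla_\omega L(\omega,y,x)\mid x\in S(\omega),\ y\in K(\omega)\}. \tag{2.1}$$

An *arc* is a polynomial map $\gamma:R\to R^r$ with $\gamma(0)=0$. Its degree is the largest degree of its components. We write $\operatorname{ord}\psi$ for the order of a function $\psi(t)$ at $t=0$, with $\operatorname{ord}0=\infty$. If the components of $\gamma$ are linearly independent, a linear change of coordinates makes their orders strictly increasing and their lowest coefficients positive.

**DEFINITION 2.1.** An arc $\gamma$ is *universal* for a class of programs if the following holds for each program of the class. Whenever $t_k\downarrow0$, $x_k\in S(\gamma(t_k))$ and $y_k\in K(\gamma(t_k))$, every accumulation point of $\nabla_\omega L(\gamma(t_k),y_k,x_k)$ belongs to $\partial m(0)$.

**LEMMA 2.1.** *If $\operatorname{diam}D(\gamma(t))\to0$ as $t\downarrow0$ for each program of a class, then $\gamma$ is universal for this class.*

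PROOF. By (2.1), the distance from $\nabla_\omega L(\gamma(t_k),y_k,x_k)$ to the nonempty set $\partial m(\gamma(t_k))$ tends to zero. The graph of $\partial m$ is closed, and the lemma follows.

We first show that convexity in $x$ is not enough.

**PROPOSITION 2.1.** *If $r\ge2$, no arc is universal for the class of all programs satisfying* (**B**) *and* (**R**).

PROOF. Given $\gamma$, we claim that there are $\epsilon>0$ and unit vectors $z(t)$, $0<t\le\epsilon$, such that $\langle z(t),\gamma(\cdot)\rangle$ attains its minimum on $[0,\epsilon]$ at $t$.

If the components of $\gamma$ are dependent, a constant vector will do. Otherwise take two linear combinations $u,v$ of them, with positive lowest coefficients and $\operatorname{ord}u<\operatorname{ord}v$. On a small interval $(0,\epsilon]$ we have $u'>0$, and $\kappa=v'/u'$ is increasing. Hence $v(\cdot)-\kappa(t)u(\cdot)$ is minimal at $t$, which proves the claim.

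Put $\sigma(z)=-\min_{0\le t\le\epsilon}\langle z,\gamma(t)\rangle$ and

$$h(\omega,x)=\min_{|z|\le1}\Big\{\tfrac12|x-z+\omega|^2+\langle z,\omega\rangle+\sigma(z)\Big\}.$$

Then $h(\omega,x)=F(x)+\langle x,\omega\rangle+\frac12|\omega|^2$, where $F(x)=\min_{|z|\le1}\{\frac12|x-z|^2+\sigma(z)\}$. Being the Moreau envelope of a convex function, $F$ is convex and has a Lipschitz gradient. Consider the program

$$\text{minimize } x_0\quad\text{subject to}\quad h(\omega,x)\le x_0,\quad 0\le x_0\le1,\quad |x|^2\le9 .$$

Taking $z=0$ gives $h(\omega,-\omega)\le0$. So (**B**) and Slater's condition hold, and $m=0$ near $0$.

At $\omega=\gamma(t)$ we have $h(\omega,\cdot)\ge0$, with equality at $x=z(t)-\omega$. For small $t$ this point, with $x_0=0$, is a solution. The vector with entry $1$ for the first constraint and $0$ for the others is a multiplier. Formula (1.1) gives $x+\omega=z(t)$, a unit vector, while $\partial m(0)=\{0\}$. The proposition is proved.

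## 3. The Linear Case

From now on the programs are *linear*, that is,

$$f(\omega,x)=\langle c(\omega),x\rangle,\qquad g(\omega,x)=A(\omega)x+\alpha(\omega).$$

We begin with the constant rank condition [10].

(**J**) *Let $\bar x\in S(0)$, and let $I$ be a set of constraints active at $\bar x$ which contains all the equalities. Then the rows of $A(\omega)$ indexed by $I$ have constant rank near $\omega=0$.*

The equalities are not mentioned in the statement of (**J**) in [6]. They have to be included, since otherwise slack variables would make the condition void.

**PROPOSITION 3.1.** *The arc $(t^r,t^{r+1},\dots,t^{2r-1})$ is universal for linear programs satisfying* (**B**), (**R**) *and* (**J**). *No arc of smaller degree is.*

PROOF. Expression (1.1) is affine in $x$ and in $y$, so $D(\omega)$ is the convex hull of its values at pairs of vertices of $S(\omega)$ and $K(\omega)$. For such a pair $(x,y)$, the rows with $y_i\ne0$ or $i>p$ are independent and active at $x$. Since $x$ is a vertex of the feasible set, they extend to a set $B$ of $s$ independent active rows. Thus $(x,y)$ is the basic pair $(x_B(\omega),y_B(\omega))$.

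Suppose that $\operatorname{diam}D(\gamma(t_k))\ge\epsilon>0$ with $t_k\downarrow0$. Passing to a subsequence, we may assume that the diameter is attained by two fixed bases $B,B'$ and that their solutions converge to points of $S(0)$. By (**J**), both bases are nonsingular at $\omega=0$. Hence $m_B=\langle c,x_B\rangle$ is of class $C^{1,1}$ near $0$, with $\nabla m_B=\nabla_\omega L(\omega,y_B,x_B)$, and likewise for $B'$. As $m_B=m_{B'}$ at the points $\gamma(t_k)$,

$$\langle\nabla m_B(0)-\nabla m_{B'}(0),\gamma(t_k)\rangle=O(t_k^{2r}).$$

This forces $\nabla m_B(0)=\nabla m_{B'}(0)$, a contradiction. Lemma 2.1 gives the first assertion.

For the second, suppose that $h$ is analytic near $0$, $h\circ\gamma=0$ and $\nabla h(0)\neq0$. The program

$$\text{minimize } h(\omega)x_1+x_2\quad\text{subject to}\quad \pm x_1\le1,\quad \pm h(\omega)\le x_2\le1 \tag{3.1}$$

has a constant matrix, and $m=0$ near $0$. On the arc take $x=(1,0)$, and the multiplier equal to $1$ for $h(\omega)\le x_2$ and to $0$ elsewhere. Then (1.1) equals $2\nabla h(\gamma(t))$. So a universal arc admits no such $h$. In particular its components are independent.

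Suppose that one component, say $\gamma_1$, has order $k<r$. After an analytic change of $t$ we have $\gamma_1=\pm t^k$. The convergent power series in $t$ therefore form a free module of rank $k$ over those in $\gamma_1$, and there is a nontrivial relation

$$h_1(\gamma_1)+h_2(\gamma_1)\gamma_2+\dots+h_r(\gamma_1)\gamma_r=0 .$$

Dividing by a power of $\gamma_1$, we may assume that not all $h_i(0)$ vanish. Since $h_1(0)=0$, the function $h=h_1(\omega_1)+\sum_{i\ge2}h_i(\omega_1)\omega_i$ has $\nabla h(0)\ne0$, which is excluded. Thus the components are $r$ independent polynomials divisible by $t^r$, and the degree is at least $2r-1$. The proposition is proved.

**REMARK 3.1.** If the data are only continuously differentiable and $r\ge2$, there is no universal arc even under (**J**). Indeed, if $\gamma_1(t)>0$ for small $t>0$ and $\operatorname{ord}\gamma_1<\operatorname{ord}\gamma_2$, then $\gamma_2=\rho(\gamma_1)$ for small $t\ge0$, with $\rho$ of class $C^1$. One takes $h=\omega_2-\rho(\omega_1)$ in (3.1).

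We now drop (**J**), so that optimal bases may become singular in the limit. Put

$$n_i=2^r-2^{r-i}\quad(0\le i\le r),\qquad \gamma^*(t)=(t^{n_1},\dots,t^{n_r}).$$

**PROPOSITION 3.2.** *For every linear program satisfying* (**B**) *and* (**R**) *there is $\zeta\in\partial m(0)$ such that*

$$m(\gamma^*(t))=m(0)+\zeta_1t^{n_1}+\dots+\zeta_rt^{n_r}+o(t^{n_r})\qquad(t\downarrow0). \tag{3.2}$$

*For any choice of solutions and multipliers, (1.1) converges to $\zeta$ along $\gamma^*$. In particular $\gamma^*$ is universal.*

PROOF. Write $d=(c,A,\alpha)$ for the data and put $\Lambda(d;x,y)=\langle c,x\rangle+\langle y,Ax+\alpha\rangle$. This is linear in $d$. Let $d_0=d(0)$ and $d_i=\partial d(0)/\partial\omega_i$. Since $2n_1=n_r+1$,

$$d(\gamma^*(t))=d_0+\sum_it^{n_i}d_i+O(t^{n_r+1}).$$

Let $(\bar x,\bar y)$ be a limit of solutions and multipliers along some sequence $\gamma^*(t_k)$, $t_k\downarrow0$. The corresponding limit of (1.1) is the vector $\zeta$ with $\zeta_i=\Lambda(d_i;\bar x,\bar y)$. It suffices to prove (3.2) for this $\zeta$. Indeed, (3.2) determines $\zeta$, so all such limits coincide and Lemma 2.1 applies.

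Let $\Sigma$ be the set of $(t,e,x,y)$ such that $t>0$ and $(x,y)$ satisfies the Kuhn–Tucker conditions for the data $d_0+\sum_it^{n_i}d_i+t^{n_r}e$. It is semialgebraic, and its closure contains $(0,0,\bar x,\bar y)$. By the curve selection lemma ([2], Proposition 8.1.13), there is an analytic curve $(t(\tau),e(\tau),x(\tau),y(\tau))$ which starts at this point and lies in $\Sigma$ for small $\tau>0$. After an analytic change of parameter, $t=\tau^\nu$ with a positive integer $\nu$.

Let $\hat d(\tau)=(\hat c,\hat A,\hat\alpha)(\tau)$ be the data along this curve, and put

$$\mu(\tau)=\langle\hat c(\tau),x(\tau)\rangle=\sum_k\mu_k\tau^k .$$

We extend these functions to small complex $\tau$, keeping $\langle\cdot,\cdot\rangle$ bilinear. The identity $\hat c+\hat A^Ty=0$ persists. By complementarity and analyticity, for each $j$ one of the functions $y_j$ and $(\hat Ax+\hat\alpha)_j$ vanishes identically. Hence, for all small complex $\tau,\tau'$,

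$$\Lambda(\hat d(\tau);x(\tau),y(\tau'))=\mu(\tau),\qquad \Lambda(\hat d(\tau');x(\tau),y(\tau'))=\langle y(\tau'),\hat\alpha(\tau')\rangle=\mu(\tau').$$

Subtracting, we get

$$\mu(\tau)-\mu(\tau')=\Lambda\big(\hat d(\tau)-\hat d(\tau');x(\tau),y(\tau')\big). \tag{3.3}$$

Fix $i\in\{1,\dots,r\}$ and let $\xi$ be a primitive root of unity of order $\nu2^{r-i+1}$. The numbers $n_0,\dots,n_{i-1}$ are divisible by $2^{r-i+1}$, and $n_i=n_{i-1}+2^{r-i}$. Thus $\xi^{\nu n_j}=1$ for $j<i$, and $\xi^{\nu n_i}=-1$. Since $e(0)=0$, putting $\tau'=\xi\tau$ in (3.3) gives

$$\sum_k(1-\xi^k)\mu_k\tau^k=2\zeta_i\tau^{\nu n_i}+o(\tau^{\nu n_i}).$$

For $\nu n_{i-1}<k<\nu n_i$ we have $\xi^k\ne1$, so $\mu_k=0$. Also $\mu_{\nu n_i}=\zeta_i$. As this holds for every $i$,

$$\mu(t^{1/\nu})=m(0)+\sum_i\zeta_it^{n_i}+o(t^{n_r}).$$

Finally, let $(x,y)$ and $(x',y')$ be saddle points for data $d$ and $d'$. The difference of the two optimal values lies between $\Lambda(d-d';x,y')$ and $\Lambda(d-d';x',y)$. The data $d(\gamma^*(t))$ and $\hat d(t^{1/\nu})$ differ by $o(t^{n_r})$, and both have saddle points which stay bounded. Hence $m(\gamma^*(t))-\mu(t^{1/\nu})=o(t^{n_r})$, and (3.2) follows. The proposition is proved.

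**REMARK 3.2.** The arc $\gamma^*$ does not avoid the points which are not easy. For $r\ge2$ take $h=\omega_2^2-\omega_1^3$ in (3.1). With the solution and multiplier chosen there, (1.1) is wrong at every point $\gamma^*(t)$ with small $t>0$. It becomes correct only in the limit.

We turn to the lower bound. For the induction we admit *rational arcs*, whose components are rational functions of $t$ vanishing at $0$.

**DEFINITION 3.1.** A rational arc $\gamma$ is *defective* if there are a square matrix $N(\omega)=N_0+\sum_i\omega_iN_i$ and rational vectors $u(t),v(t)$ without pole at $0$ such that $N(\gamma(t))$ has corank one for small $t>0$ and

$$N(\gamma(t))u(t)=0,\qquad v(t)^TN(\gamma(t))=0,\qquad \big(v(0)^TN_iu(0)\big)_{i=1}^r\ne0 .$$

This property is invariant under linear changes of coordinates. An arc with dependent components is defective, with $N$ of size $1\times1$. The arc $(t^3,t^4,t^5)$ of Proposition 3.1 is also defective: take

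$$N=\begin{pmatrix}\omega_3&\omega_2\\ \omega_2&\omega_1\end{pmatrix},\qquad u=v=(1,-t).$$

**LEMMA 3.1.** *Let $\gamma$ be defective. Then there are two linear programs with data affine in $\omega$, satisfying* (**B**) *and* (**R**), *with the following properties.*

(a) *For the first, $m\equiv0$. If $x$ and $y$ are any vertices of $S(\gamma(t))$ and $K(\gamma(t))$, the norm of (1.1) tends to a positive limit as $t\downarrow0$.*

(b) *For the second, $m(\gamma(t))=0$ for small $t\ge0$, but $0\notin\partial m(0)$.*

PROOF. Put $\zeta=(v(0)^TN_iu(0))_{i=1}^r$. For vectors $\hat u,\hat v$ and $\eta>0$ consider the program

$$\begin{cases}\text{minimize }\ \hat v^TN(\omega)x+\eta\sum_jz_j\\ \text{subject to }\ \pm N(\omega)x\le z,\quad z_j\le M,\quad \|x-\hat u\|_\infty\le\eta .\end{cases}$$

Here $M$ exceeds $\|N(\omega)x\|_\infty$ for all $x$ in the box and all $|\omega|\le1$. Condition (**B**) and Slater's condition hold, and the bounds $z_j\le M$ are inactive at solutions. The multipliers $y^\pm\ge0$ of the first constraints satisfy $y_j^++y_j^-=\eta$. With $w=\hat v+y^+-y^-$ we get

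$$\partial L/\partial\omega_i=w^TN_ix,\qquad \|w-\hat v\|_\infty\le\eta . \tag{3.4}$$

(a) Take $\hat u=\hat v=0$ and $\eta=1$. (For $N=(\omega_1)$ this is the example of [16].) Then $m\equiv0$. The solutions are given by $z=0$, $N(\omega)x=0$, $\|x\|_\infty\le1$. Computing the multipliers at the solution $x=0$, we find that they correspond affinely to the vectors $w$ with $w^TN(\omega)=0$, $\|w\|_\infty\le1$.

At $\gamma(t)$ both sets are segments, with ends $\pm u(t)/\|u(t)\|_\infty$ and $\pm v(t)/\|v(t)\|_\infty$. By (3.4), the norm of (1.1) at the ends tends to $|\zeta|/(\|u(0)\|_\infty\|v(0)\|_\infty)>0$.

(b) Take $\hat u=u(0)$ and $\hat v=v(0)$. If $\eta$ is small, (3.4) puts $D(0)$ in a ball about $\zeta$ which excludes $0$. So $0\notin\partial m(0)$ by (2.1). For small $t$ we have $\|v(t)-\hat v\|_\infty\le\eta$, so on the feasible set the objective is at least $v(t)^TN(\gamma(t))x=0$. The value $0$ is attained at $x=u(t)$, $z=0$. The lemma is proved.

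The exponential growth comes from the next lemma.

**LEMMA 3.2.** *Let $\Gamma=\{0=\beta_0<\beta_1<\cdots\}$ be an infinite set of integers which contains $\sigma_i=2\beta_{i+1}-\beta_i$ for every $i\ge0$. If at least $r$ positive elements of $\Gamma$ differ from all the $\sigma_i$, then $\beta_1\ge2^{r-1}$.*

PROOF. Put $e_i=\beta_{i+1}-\beta_i$. Since $\sigma_i>\beta_{i+1}$, we have $\sigma_i\ge\beta_{i+2}$, that is, $e_i\ge e_{i+1}$. Hence $e_i$ is eventually constant, and $\sigma_i=\beta_{i+2}$ for large $i$.

Call $i$ *repeated* if $\sigma_i=\sigma_j$ for some $j>i$. There are finitely many repeated indices. Let $k_i$ be the number of those which are at least $i$. For large $n$, the $\sigma_i$ lying in $\{\beta_1,\dots,\beta_n\}$ are $\sigma_0,\dots,\sigma_{n-2}$, and they take $n-1-k_0$ distinct values. So exactly $k_0+1$ positive elements are missed, and $k_0\ge r-1$.

We show by downward induction that $e_i\ge2^{k_i}$. This is clear for large $i$. If $i$ is not repeated, it follows from $e_i\ge e_{i+1}$. If $\sigma_i=\sigma_{i+l}$ with $l\ge1$, then, since $k_{i+j}\ge k_i-j$,

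$$e_i=e_{i+1}+\dots+e_{i+l}+e_{i+l}\ge2^{k_i-1}+\dots+2^{k_i-l}+2^{k_i-l}=2^{k_i}.$$

Thus $\beta_1=e_0\ge2^{r-1}$, and the lemma is proved.

**LEMMA 3.3.** *If a rational arc $\gamma$ in $R^r$ is not defective, each of its components has order at least $2^{r-1}$.*

PROOF. Call a rational function $\phi(\omega)$ *admissible* if

$$\phi=\theta-\ell^TH^{-1}b,\qquad N=\begin{pmatrix}\theta&\ell^T\\ b&H\end{pmatrix},$$

where $N$ is affine in $\omega$, $\det H(\gamma(t))\not\equiv0$, and the vectors $u=(1,-H^{-1}b)$ and $v=(1,-H^{-T}\ell)$ are bounded along $\gamma$ as $t\to0$. The block $H$ may be empty.

Both $Nu$ and $N^Tv$ equal $(\phi,0,\dots,0)$. Differentiating $\phi=v^TNu$ therefore gives $\partial\phi/\partial\omega_i=v^TN_iu$. Hence $\phi\circ\gamma$ is bounded near $t=0$, and the limit

$$\delta\phi=\lim_{t\downarrow0}\nabla\phi(\gamma(t))$$

exists. Since $\gamma$ is not defective, $\phi\circ\gamma=0$ implies $\delta\phi=0$.

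Affine functions are admissible. So are linear combinations of admissible functions: to multiply by a scalar one scales the first row, and to add one takes $H$ block diagonal.

Next let $\phi_1,\phi_2,\phi_3$ be admissible, with $\phi_1\circ\gamma\ne0$, and suppose that $\lambda=-\phi_3/\phi_1$ and $\lambda'=-\phi_2/\phi_1$ are bounded along $\gamma$. Consider

$$N=\begin{pmatrix}0&\theta_2&0&\ell_2^T&0\\ \theta_3&\theta_1&\ell_1^T&0&\ell_3^T\\ 0&b_1&H_1&0&0\\ 0&b_2&0&H_2&0\\ b_3&0&0&0&H_3\end{pmatrix}.$$

The block obtained by deleting the first row and column has determinant $\phi_1\prod_j\det H_j$. The associated vectors are

$$u=(1,\ \lambda,\ -\lambda H_1^{-1}b_1,\ -\lambda H_2^{-1}b_2,\ -H_3^{-1}b_3),$$
$$v=(1,\ \lambda',\ -\lambda'H_1^{-T}\ell_1,\ -H_2^{-T}\ell_2,\ -\lambda'H_3^{-T}\ell_3).$$

They are bounded along $\gamma$, and the first entry of $Nu$ is $-\phi_2\phi_3/\phi_1$. Thus $\phi_2\phi_3/\phi_1$ is admissible. Its gradient is $-\lambda\nabla\phi_2-\lambda'\nabla\phi_3-\lambda\lambda'\nabla\phi_1$, which tends to zero along $\gamma$ if $\lambda$ and $\lambda'$ do.

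Let $\mathcal A$ be the space of functions $\phi\circ\gamma$ with $\phi$ admissible. Then $\delta$ is a well-defined linear map $\mathcal A\to R^r$, and it sends $\gamma_1,\dots,\gamma_r$ to the unit vectors. For $\psi_1,\psi_2,\psi_3\in\mathcal A$ with $\psi_1\neq0$ we have proved the following.

(i) If $\operatorname{ord}\psi_1\le\operatorname{ord}\psi_2$ and $\operatorname{ord}\psi_1\le\operatorname{ord}\psi_3$, then $\psi_2\psi_3/\psi_1\in\mathcal A$.

(ii) If both inequalities are strict, then $\delta(\psi_2\psi_3/\psi_1)=0$.

Taking $\psi_1=1$ shows that $\mathcal A$ is a ring.

We claim that $\delta$ vanishes on all elements of large order. By Lüroth's theorem, the field of fractions of $\mathcal A$ is $R(z)$ for a nonconstant rational function $z(t)$. Replacing $z$ by $1/z$ or $z-z(0)$, we may assume $\operatorname{ord}z>0$. Write $z=a'/a$ with $a,a'\in\mathcal A$, and put

$$\mathcal R=\{\psi/a\mid\psi\in\mathcal A,\ \operatorname{ord}\psi\ge\operatorname{ord}a\}.$$

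By (i), $\mathcal R$ is a ring containing $z$ and the constants. It also contains the inverse $(a^2/\psi)/a$ of each of its elements $\psi/a$ of order zero. An element of $R(z)$ of nonnegative order has the form $P(z)/Q(z)$ with polynomials $P,Q$ and $Q(0)\ne0$, so it lies in $\mathcal R$.

Consequently $\mathcal A$ contains every element of $R(z)$ of order at least $\operatorname{ord}a$. If $\psi\in\mathcal A$ and $\operatorname{ord}\psi\ge2\operatorname{ord}a'$, then $\psi=a'\cdot(\psi/a')$ is a product of two elements of $\mathcal A$ of positive order. So $\delta\psi=0$ by (ii), as claimed.

Let $\Gamma=\{0=\beta_0<\beta_1<\cdots\}$ be the set of orders of nonzero elements of $\mathcal A$, and put

$$W_n=\delta\{\psi\in\mathcal A\mid\operatorname{ord}\psi\ge n\}.$$

These spaces decrease from $W_1=R^r$ to $\{0\}$. The dimension falls by at most one from $W_n$ to $W_{n+1}$, and only if $n\in\Gamma$. So it falls at exactly $r$ positive elements of $\Gamma$.

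By (i) and (ii), for each $i$ there is an element of $\mathcal A$ of order $\sigma_i=2\beta_{i+1}-\beta_i$ on which $\delta$ vanishes. Subtracting a multiple of it raises the order of any element of order $\sigma_i$ without changing its image. Hence the dimension does not fall at $n=\sigma_i$. Lemma 3.2 now gives $\beta_1\ge2^{r-1}$. Since $\operatorname{ord}\gamma_j\ge\beta_1$ for every $j$, the lemma is proved.

**PROPOSITION 3.3.** *Every arc in $R^r$ of degree less than $2^r-1$ is defective. Hence the programs described in Lemma 3.1 exist for it.*

PROOF. Let $\gamma$ be a rational arc which is not defective. Its components are independent, so we may assume that their orders are $o_1<\dots<o_r$. We prove by induction on $r$ that

$$o_i\ge2^r-2^{r-i},\qquad i=1,\dots,r. \tag{3.5}$$

For $i=1$ this is Lemma 3.3. For $r\ge2$ consider the rational arc $\tilde\gamma=(\gamma_2/\gamma_1,\dots,\gamma_r/\gamma_1)$ in $R^{r-1}$.

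Suppose that $\tilde\gamma$ is defective, with matrix $\tilde N=N_1+\sum_{i\ge2}\omega_iN_i$. Then $N=\sum_{i\ge1}\omega_iN_i$ satisfies $N(\gamma)=\gamma_1\tilde N(\tilde\gamma)$. The same vectors $u,v$ show that $\gamma$ is defective, a contradiction.

The induction hypothesis therefore applies to $\tilde\gamma$ and gives $o_i-o_1\ge2^{r-1}-2^{r-i}$ for $i\ge2$. Together with $o_1\ge2^{r-1}$ this proves (3.5). If $\gamma$ is polynomial, its degree is at least $o_r\ge2^r-1$. The proposition is proved.

Propositions 3.2 and 3.3 give the main result.

**COROLLARY 3.1.** *For linear programs with $r$ parameters satisfying* (**B**) *and* (**R**), *the following two numbers equal $2^r-1$:*

(a) *the least degree of a universal arc;*

(b) *the least degree of an arc $\gamma$ for which some rule, given only the germ of $m(\gamma(t))$ at $t=0+$, always produces an element of $\partial m(0)$.*

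*Both numbers are unchanged if the data are required to be affine in $\omega$.*

PROOF. The arc $\gamma^*$ has degree $2^r-1$, and (3.2) supplies the rule in (b). For an arc of smaller degree, Lemma 3.1(a) excludes universality. The two programs of that lemma have the same germ and disjoint subdifferentials at $0$, so no rule can serve both. The corollary is proved.

**REMARK 3.3.** By (3.5), each exponent of $\gamma^*$ is as small as possible, not only the largest. In particular, for $r\ge2$ no perturbation $(t,t^{k_2},\dots,t^{k_r})$ is universal, however fast the exponents grow.

**REMARK 3.4.** Nonpolynomial curves do not remove the exponential growth. Let $\gamma$ be a $C^\infty$ curve with $\gamma(0)=0$ which has the property of Definition 2.1 for all linear programs satisfying (**B**) and (**R**). Suppose that $\gamma_1$ has finite order $k$, say with positive lowest coefficient. Then $k\ge2^{r-1}$.

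To see this, let $\tilde\gamma$ be the Taylor polynomial of $\gamma$ of degree $2k$. Define $\rho(\gamma_1(t))=\tilde\gamma(t)-\gamma(t)$ for small $t\ge0$, and $\rho=0$ on the negative axis. At the point $\gamma_1(t)$ we have $\rho'=O(t^{k+1})$ and $\rho''=O(t)$. So $\Phi(\omega)=\omega+\rho(\omega_1)$ is a local $C^2$ diffeomorphism, tangent to the identity at $0$, and $\Phi\circ\gamma=\tilde\gamma$ for small $t\ge0$. Composing the data of any linear program with $\Phi$ shows that $\tilde\gamma$ is universal. Hence $2k\ge2^r-1$.
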